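\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\gm}{\gamma_{\max}}

\begin{document}

\title{Capacity Augmentation Bound 3 and Sharper Utilization-Tensity Bounds for Implicit-Deadline DAG Tasks under Global Rate-Monotonic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Utilization and tensity are enough to certify the schedulability of many parallel real-time systems, but it has not been known how far such certificates can go under Global Rate-Monotonic (G-RM) scheduling. We study this question for sporadic DAG tasks with implicit deadlines on $m$ identical processors. First, we show that a task set with tensities at most $\gamma<1$ is schedulable if its normalized utilization is at most $(1-\gamma)\min\{1/2,(2-\gamma)/3\}$. This improves the best known bound at every $\gamma\in(0,1)$. Second, we reduce the capacity augmentation bound from $3.186$ to $3$, and to $3-2/m$ for $m\ge2$. Third, we prove limits on all such bounds in the usual model where a vertex may run for less than its worst-case execution time. In that model, $3$ is the smallest capacity augmentation bound valid for all $m$. The best utilization bound valid for all $m$ is exactly $(1-\gamma)/2$ for $1/3\le\gamma\le1/2$, and it tends to $\ln2$ as $\gamma\to0$.
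\end{abstract}

\section{Introduction}

A schedulability bound summarizes the worst case of a scheduler in a few numbers. For Rate-Monotonic scheduling of sequential tasks on one processor, the bound $\ln2$ of Liu and Layland \cite{LL} is also optimal, so it tells a designer exactly how much can be concluded from utilization.

Parallel software on multi-core processors is commonly modeled by Directed Acyclic Graph (DAG) tasks. Here two numbers matter. One is the \emph{normalized utilization} $U$, the total utilization per processor. The other is the \emph{tensity} of a task, its critical path length divided by its period. A \emph{utilization-tensity bound} limits $U$ by a function of the largest tensity $\gm$. A \emph{capacity augmentation bound} $\rho$ limits both numbers by $1/\rho$.

For Global Rate-Monotonic (G-RM) scheduling, the best bounds that we know of are those of Jiang, Guan, Yang, Tang and Yi \cite{Jiang}. Their condition is
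\begin{equation}\label{eq:old}
U\le\frac{(1-\gm)(2-\gm)}{4-\gm},
\end{equation}
which gives the capacity augmentation bound $(7+\sqrt{33})/4\approx3.186$. They leave the smallest capacity augmentation bound of G-RM as an open problem. We obtain the following results for sporadic DAG tasks with implicit deadlines on $m$ identical processors.

\begin{itemize}
\item For $\gm<1$, the condition $U\le(1-\gm)\min\{1/2,(2-\gm)/3\}$ is sufficient (Theorem~\ref{th:ut}). Its right side is strictly larger than that of \eqref{eq:old}. Two further conditions apply to small tensities, and raise the limit as $\gm\to0$ from $1/2$ to $\ln2$.

\item G-RM has capacity augmentation bound $3$, and $3-2/m$ for $m\ge2$ (Theorem~\ref{th:cap}).

\item If vertices may finish before their worst-case execution time (WCET), no capacity augmentation bound below $3-4/(m+1)$ holds on $m\ge2$ processors (Theorem~\ref{th:caplow}). In this model the answer to the open problem is therefore exactly $3$. In the same model, among bounds valid for all $m$, Theorem~\ref{th:ut} is optimal for tensities in $[1/3,1/2]$ and asymptotically optimal as the tensity tends to $0$ or $1$ (Corollary~\ref{cor:exact}).
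\end{itemize}

The main difficulty is that three jobs of a higher-priority task with a fairly long period can execute in the scheduling window of one job. The oldest of the three must then have been delayed, which requires higher-priority work \emph{before} the window. We show that the tasks supplying this work lose enough workload \emph{inside} the window to pay for the delay they cause.

\section{Model}

The task set $\tau=\{\tau_1,\dots,\tau_n\}$ runs on $m$ identical unit-speed processors. Task $\tau_i$ consists of a period $T_i$ and a DAG whose vertices are labeled with WCETs. Its \emph{volume} $C_i$ is the sum of the WCETs. Its \emph{critical path length} $L_i$ is the largest such sum along a path, and $0<L_i\le C_i$. The task releases jobs at least $T_i$ apart. A job released at $r$ has deadline $r+T_i$ and \emph{scheduling window} $[r,r+T_i)$.

The tensity of $\tau_i$ is $\gamma_i=L_i/T_i$, and $\gm=\max_i\gamma_i$. We divide all amounts of work by $m$, so that the platform performs at most one unit of work per unit of time. Accordingly, we put
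\[
c_i=\frac{C_i}{m},\qquad v_i=\frac{c_i}{T_i},\qquad V_h=\sum_{i\le h}v_i,\qquad U=V_n .
\]

In each job, a vertex may execute for any time between $0$ and its WCET. Our sufficient conditions thus also cover the restricted model in which every vertex always takes exactly its WCET. The unschedulable examples of Section~\ref{sec:tight} use early completion and do not apply to that restricted model.

\subsection{Runtime Scheduling and Schedulability}

Tasks are indexed in decreasing priority, with $T_1\le\dots\le T_n$ and a fixed order among equal periods. An unfinished vertex of a released job is \emph{eligible} once its predecessors in that job are complete. A vertex of execution time zero completes as soon as it is eligible. G-RM runs the $m$ eligible vertices of highest priority, or all of them if there are fewer, with preemption and migration. The choice among vertices of one task is arbitrary. The task set is \emph{schedulable} if no deadline is missed for any release times, execution times and such choices.

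The proofs of our sufficient conditions hold in continuous time, so we may shift and rescale the time axis. The examples use discrete time, as in \cite{Jiang}.

Fix a G-RM schedule. A job is \emph{pending} when it has been released and has work left. We write $W_h(s,t)$ for the work done on $\tau_1,\dots,\tau_h$ during $[s,t)$. Thus $W_0=0$ and $W_h(s,t)\le t-s$. \emph{Level $h$ is safe} if $\tau_1,\dots,\tau_h$ meet all their deadlines. A job \emph{executes in} an interval if it does positive work there.

\section{Background and Existing Results}

\subsection{The Two Schedulability Bounds}

\begin{definition}[\cite{Li13}]
G-RM has \emph{capacity augmentation bound} $\rho$ on $m$ processors if it schedules every task set with $\gm\le1/\rho$ and $U\le1/\rho$.
\end{definition}

\begin{definition}
For $0<\gamma<1$, the \emph{optimal utilization-tensity bound} $U^*(\gamma)$ is the infimum of $U$ over all $m$ and all task sets with $\gm\le\gamma$ that are not schedulable by G-RM on $m$ processors.
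\end{definition}

\subsection{Two Classical Tools}

The first tool is Graham's critical path argument \cite{Graham}.

\begin{lemma}\label{l:path}
Let a job of $\tau_i$ be pending throughout $[s,t)$. The total time in $[s,t)$ during which fewer than $m$ processors execute $\tau_1,\dots,\tau_i$ is at most $L_i$. Moreover,
\[
W_i(s,t)\ge t-s-(1-1/m)L_i .
\]
\end{lemma}
\begin{proof}
Call this total time $Y$. At such times all eligible vertices of the job are running, so its longest remaining path shrinks at unit rate. Hence $Y\le L_i$. At least one of its vertices is running at these times, so $W_i(s,t)\ge(t-s-Y)+Y/m$.
\end{proof}

The second tool is the hyperbolic bound \cite{BBB}, expressed through the time-demand criterion \cite{LSD}. It is the only result we use without proof, and it is needed only in Lemma~\ref{l:small}.

\begin{lemma}[\cite{BBB,LSD}]\label{l:hyp}
Let $e_1,\dots,e_k,e>0$ and $0<d_1,\dots,d_k\le\ell$. If $(1+e/\ell)\prod_{i\le k}(1+e_i/d_i)\le2$, then some $t\in(0,\ell]$ satisfies $e+\sum_{i\le k}\lceil t/d_i\rceil e_i\le t$.
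\end{lemma}

\section{First Results for G-RM}\label{sec:first}

In this section we derive a linear workload bound and two conditions for small tensity. From here until the end of Section~\ref{sec:cap}, $\gamma$ denotes a number with
\begin{equation}\label{eq:gamma}
0<\gamma<1\qquad\text{and}\qquad(1-1/m)\gm\le\gamma .
\end{equation}
We start by converting a workload bound into a guarantee on finishing times.

\begin{lemma}\label{l:slack}
Suppose that $W_{i-1}(s,s+T_i)\le\omega T_i$ for all $s$, and that $\sigma\ge0$ satisfies
\[
\omega+v_i+(1-1/m)\gamma_i+\sigma\le1 .
\]
Then every job of $\tau_i$ finishes at least $\sigma T_i$ before its deadline.
\end{lemma}
\begin{proof}
Take the first job for which this fails, and let $r$ be its release time. It is pending at $t=r+(1-\sigma)T_i$. It is the only job of $\tau_i$ that can execute in $[r,t)$, and its work there is less than $c_i$. Lemma~\ref{l:path} gives $(1-\sigma)T_i<\omega T_i+c_i+(1-1/m)L_i$, a contradiction.
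\end{proof}

The next lemma compares G-RM with a fluid schedule, a standard device \cite{Pfair,DA}. Its quadratic term comes from ordering the last releases of the tasks, as in \cite{k2Q,BPD}. For $0\le x<1$ define the increasing function
\[
\psi(x)=x-\frac{x^2}{2}-\gamma\ln(1-x).
\]

\begin{lemma}\label{l:linear}
If level $h$ is safe and $V_h<1$, then for all $s\le t$,
\[
W_h(s,t)\le V_h(t-s)+T_h\,\psi(V_h).
\]
If $V_h\le1-\gamma$, then $\psi(V_h)\le(1+\gamma)V_h$.
\end{lemma}
\begin{proof}
The fluid schedule spreads the actual work of each job uniformly over its scheduling window. It serves $\tau_i$ at rate at most $v_i$. Let $\lambda_i(t)$ be the fluid work of $\tau_i$ up to $t$ minus its G-RM work up to $t$, and let $\Lambda_i=\sum_{l\le i}\lambda_l$. For $i\le h$, safety implies that $\lambda_i$ vanishes at the releases of $\tau_i$ and outside its scheduling windows. We have
\begin{equation}\label{eq:lag}
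W_i(s,t)\le V_i(t-s)+\Lambda_i(s)-\Lambda_i(t).
\end{equation}

\emph{Upper bound on $\Lambda_h$.} We show by induction on $i\le h$ that, at all times,
\[
\Lambda_i\le M_i:=\sum_{l\le i}\frac{\gamma T_lv_l}{1-V_{l-1}} .
\]
This is trivial for $i=0$. If $\tau_i$ has no pending job at $t$, then $\lambda_i(t)\le0$ and $\Lambda_i(t)\le M_{i-1}$. Otherwise let the pending job be released at $t-x$. Then $\lambda_i(t)\le v_ix$ and $\Lambda_i(t-x)\le M_{i-1}$. By Lemma~\ref{l:path} and \eqref{eq:gamma}, $W_i(t-x,t)\ge x-\gamma T_i$. Using the induction hypothesis at $t$ for the first term below, and \eqref{eq:lag} for the second, we get
\[
\Lambda_i(t)\le M_{i-1}+\min\{v_ix,\ \gamma T_i-(1-V_i)x\}.
\]
The first term increases in $x$ and the second decreases. At $x=\gamma T_i/(1-V_{i-1})$ both equal $M_i-M_{i-1}$. This completes the induction. Hence
\[
\Lambda_h(s)\le M_h\le\gamma T_h\int_0^{V_h}\frac{dx}{1-x}=-\gamma T_h\ln(1-V_h).
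\]

\emph{Lower bound on $\Lambda_h$.} Consider the tasks $\tau_i$, $i\le h$, that have a job whose scheduling window contains $t$. Let this job have release time $t-y_i$, fluid rate $w_i\le v_i$, and work $\zeta_i\le w_iT_h$ done by time $t$. Order these tasks by nondecreasing $y_i$, and denote the order by $\preceq$. All the work $\zeta_l$ with $l\preceq i$ is done in $[t-y_i,t)$, so $y_i\ge\sum_{l\preceq i}\zeta_l$. With $w=\sum_iw_i\le V_h<1$,
\[
-\Lambda_h(t)=\sum_i(\zeta_i-w_iy_i)
\le\sum_l\zeta_l\Big(1-\sum_{i\succeq l}w_i\Big)
\le T_h\Big(w-\frac{w^2}2\Big)\le T_h\Big(V_h-\frac{V_h^2}2\Big).
\]
Substituting both bounds into \eqref{eq:lag} proves the first claim. For the second, $\psi(0)=0$ and $\psi'(x)=1+\gamma-x+\gamma x/(1-x)\le1+\gamma$ when $0\le x\le1-\gamma$.
\end{proof}

The second half of the next proof extends the window in the manner of Baker \cite{Baker}. It then replaces release jitter by a shorter period, as is done for one processor in \cite{Deppert}.

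\begin{lemma}\label{l:small}
A task set with $\gm\le\gamma<1$ and $U<1$ is schedulable by G-RM if it satisfies either of the following conditions:
\begin{gather}
2U-\frac{U^2}{2}-\gamma\ln(1-U)\le1-\gamma,\label{eq:quad}\\
U\le(1-\sqrt\gamma)\ln\frac{2}{1+\sqrt\gamma}.\label{eq:sqrt}
\end{gather}
\end{lemma}
\begin{proof}
Assume \eqref{eq:quad}, and suppose inductively that level $k-1$ is safe. By Lemma~\ref{l:linear}, the workload hypothesis of Lemma~\ref{l:slack} holds for $\tau_k$ with $\omega=V_{k-1}+\psi(V_{k-1})$. Since $\omega+v_k+\gamma\le U+\psi(U)+\gamma\le1$, level $k$ is safe.

Now assume \eqref{eq:sqrt} and put $\alpha=\sqrt\gamma$. Suppose that the first deadline miss occurs at time $d$, in task $\tau_k$. Let $Y(s,t)$ be the time in $[s,t)$ during which fewer than $m$ processors execute $\tau_1,\dots,\tau_k$. Lemma~\ref{l:path} gives $Y(d-T_k,d)\le\alpha T_k$. Let $s$ be the smallest real number with $Y(s,d)\le\alpha(d-s)$. It exists because $Y$ is continuous, $\alpha<1$, and the platform is idle before the first release. Put $\ell=d-s\ge T_k$.

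If a job of $\tau_i$, $i\le k$, is released at $r<s$ and is pending at $s$, then the choice of $s$ and Lemma~\ref{l:path} give $\alpha(s-r)<Y(r,s)\le\gamma T_i$. So $s-r<\alpha T_i$. Put $d_i=(1-\alpha)T_i$. For $t>0$, the number of jobs of $\tau_i$ that execute in $[s,s+t)$ is at most $\lceil t/T_i+\alpha\rceil\le\lceil t/d_i\rceil$. The last inequality holds because $j(1-\alpha)+\alpha\le j$ for $j\ge1$. Therefore
\[
t-\alpha\ell\le W_k(s,s+t)\le\sum_{i\le k}\lceil t/d_i\rceil c_i\qquad\text{for all }t\in(0,\ell].
\]
But $(1+\alpha)\prod_{i\le k}(1+c_i/d_i)<(1+\alpha)\exp(U/(1-\alpha))\le2$. Lemma~\ref{l:hyp}, with $e_i=c_i$ and $e$ slightly larger than $\alpha\ell$, gives a contradiction.
\end{proof}

\section{New Analysis for G-RM}

We now bound the workload in a window that is at least as long as every period involved. We rescale the window to $[0,1)$. A task with at most two jobs in the window contributes at most $2c_i\le2v_i$. The following lemma records what a third job implies about the time before the window.

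\begin{lemma}\label{l:three}
Let level $h$ be safe, with $V=V_h\le1-\gamma$ and $\theta=T_h\le1$. Then
\begin{equation}\label{eq:A}
W_h(0,1)\le V\big(1+(1+\gamma)\theta\big).
\end{equation}
Suppose also that $\theta>1/2$ and that at least three jobs of $\tau_h$ execute in $[0,1)$. Let $\eta$ be the work of the oldest of them in $[1-2\theta,0)$. Then
\begin{align}
(2-\gamma)\theta&\le1+W_{h-1}(1-2\theta,0)+\eta,\label{eq:delay}\\
W_h(0,1)&\le1-\big(2-\gamma-(3+\gamma)V\big)\theta.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:A} is a case of Lemma~\ref{l:linear}. The third job is released before time $1$, so the oldest is released before $1-2\theta$. It is therefore pending throughout $[1-2\theta,0)$, and by safety no other job of $\tau_h$ executes there. Lemma~\ref{l:path} gives
\[
W_{h-1}(1-2\theta,0)+\eta=W_h(1-2\theta,0)\ge2\theta-1-\gamma\theta,
\]
which is \eqref{eq:delay}. Lemma~\ref{l:linear} gives $W_h(1-2\theta,1)\le(3+\gamma)V\theta$. Subtracting proves \eqref{eq:B}.
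\end{proof}

\subsection{Utilization-Tensity Bound}

Let
\[
\mu=\max\Big\{2,\ \frac{3}{2-\gamma}\Big\}\in[2,3).
\]
If the two delay terms in \eqref{eq:delay} were absent, a task with three jobs in the window would contribute at most $\mu v_i$. With delays, an individual task can exceed this amount. Our main lemma shows that the total cannot.

\begin{lemma}\label{l:key}
Suppose that $\mu U\le1-\gamma$. Then every level $k$ is safe, and
\begin{equation}\label{eq:key}
W_k(s,s+\ell)\le\mu V_k\ell\qquad\text{for all $s$ and all }\ell\ge T_k .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $k$. Put $\sigma_i=\mu(U-V_i)$. For $i\le k$ we have $\mu V_{i-1}+v_i+\gamma+\sigma_i\le\mu U+\gamma\le1$. The induction hypothesis and Lemma~\ref{l:slack} thus show that
\begin{equation}\label{eq:slack}
\text{every job of $\tau_i$, $i\le k$, finishes at least $\sigma_iT_i$ before its deadline.}
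\end{equation}
In particular, level $k$ is safe.

To prove \eqref{eq:key}, rescale the window to $[0,1)$. Let $z_i$ be the work of $\tau_i$ in it, and let $n_i$ be the number of jobs of $\tau_i$ that execute in it. If $n_i\le2$, then $z_i\le\mu v_i$. So we may assume that some $h\le k$ has $n_h\ge3$, and we take the largest such $h$. Put
\[
V=V_h,\qquad\theta=T_h,\qquad\kappa=\mu V\le1-\gamma .
\]
It suffices to prove $W_h(0,1)\le\kappa$. Suppose instead that $W_h(0,1)>\kappa$.

\medskip\noindent\textbf{Step 1: the range of $\theta$.} We claim that
\begin{equation}\label{eq:theta}
\theta>\tfrac12\qquad\text{and}\qquad(2+\kappa)\theta\le\mu .
\end{equation}
By \eqref{eq:A} and $\mu\ge2$, we have $\theta>1/(1+\gamma)>1/2$. Hence \eqref{eq:B} applies, and multiplying it by $\mu$ gives
\[
\big(\mu(2-\gamma)-(3+\gamma)\kappa\big)\theta<\mu(1-\kappa).
\]
It remains to check that the coefficient of $\theta$ is at least $(2+\kappa)(1-\kappa)$. The difference of these two quantities is $\mu(2-\gamma)-2-(2+\gamma)\kappa+\kappa^2$, which decreases in $\kappa$ on $[0,1]$. At $\kappa=1-\gamma$ it equals $(1-\gamma)(1-2\gamma)$ if $\gamma\le1/2$, and $\gamma(2\gamma-1)$ if $\gamma\ge1/2$. In both cases it is nonnegative, which proves \eqref{eq:theta}.

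From now on we also use the extended window $E=[1-2\theta,1)$, of length $2\theta$. Let $\beta_i$ be the work of $\tau_i$ in $[1-2\theta,0)$, and let $N_i$ be the number of its jobs that execute in $E$. If several jobs of a task execute in an interval, that interval contains the finishing time of the first and the release time of the last. So \eqref{eq:slack} gives
\begin{equation}\label{eq:count}
(n_i-2+\sigma_i)T_i\le1,\qquad(N_i-2+\sigma_i)T_i\le2\theta .
\end{equation}
These inequalities also hold for fewer than two jobs, because $\sigma_i\le1$.

Call a task $\tau_i$ with $i\le h$ \emph{short} if $T_i\le\max\{1/2,\,2\theta/3\}$, and \emph{long} otherwise. The short tasks are $\tau_1,\dots,\tau_g$ for some $0\le g<h$. Put
\[
\sigma=\mu(V-V_g)\le\kappa,\qquad B=\sum_{i\le g}\beta_i .
\]

\medskip\noindent\textbf{Step 2: short tasks.} Let $i\le g$. Since $\sigma\le\sigma_i$, \eqref{eq:count} holds with $\sigma$ in place of $\sigma_i$. Also $(2+\sigma)\theta\le\mu$ by \eqref{eq:theta}. We have
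\[
z_i+\sigma\beta_i=(1-\sigma)z_i+\sigma(z_i+\beta_i)\le v_iX,\qquad X:=\big((1-\sigma)n_i+\sigma N_i\big)T_i .
\]
We show that $X\le\mu$ in three cases.
\begin{itemize}
\item $n_i\ge4$. Then $T_i\le1/(2+\sigma)$, and \eqref{eq:count} gives
\[
X\le1-\sigma+2\sigma\theta+(2-\sigma)T_i
\le\frac{4+2\sigma\mu}{2+\sigma}-\sigma
=\mu-\frac{(\mu-2)(2-\sigma)+\sigma^2}{2+\sigma}\le\mu .
\]
\item $n_i\le3$ and $N_i\ge5$. Then $T_i\le2\theta/(3+\sigma)$, and \eqref{eq:count} gives
\[
X\le2\sigma\theta+(3-\sigma-\sigma^2)T_i\le\frac{6+4\sigma}{3+\sigma}\,\theta\le(2+\sigma)\theta\le\mu .
\]
\item $n_i\le3$ and $N_i\le4$. Since the task is short, $X\le(3+\sigma)T_i\le\max\{2,(2+\sigma)\theta\}\le\mu$.
\end{itemize}
Summing over the short tasks,
\begin{equation}\label{eq:short}
\sum_{i\le g}z_i\le\mu V_g-\sigma B .
\end{equation}

\medskip\noindent\textbf{Step 3: long tasks.} In the rest of the proof all indices range over the long tasks. By \eqref{eq:count}, these have $n_i\le3$ and $N_i\le4$. Define
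\[
p_i=\max\{0,\ z_i+\beta_i-3c_i\},\qquad
q_i=\beta_i-p_i=\min\{\beta_i,\ 3c_i-z_i\},\qquad
a_i=p_i/T_i .
\]
Thus $p_i$ is the amount by which the work in $E$ exceeds three full jobs. We have $q_i\ge0$, $0\le a_i\le v_i$ and $z_i\le3c_i-q_i$. Put
\[
P=\sum_ip_i,\qquad Q=\sum_iq_i,\qquad A=\sum_ia_i,\qquad P_i=\sum_{l<i}p_l .
\]

Suppose that $n_i=3$, and apply \eqref{eq:delay} to $\tau_i$. The interval $[1-2T_i,0)$ lies in $[1-2\theta,0)$. The corresponding $\eta$ satisfies $\eta\le\beta_i$ and $\eta+z_i\le3c_i$, so $\eta\le q_i$. Since $3\le\mu(2-\gamma)$, we obtain
\begin{equation}\label{eq:period}
3T_i\le\mu(1+B+Q+P_i)\qquad\text{if }n_i=3 .
\end{equation}
We deduce that every long task satisfies
\begin{equation}\label{eq:long}
z_i\le3p_i+\mu(v_i-a_i)(1+B+Q+P_i)-\kappa q_i .
\end{equation}
Indeed, $c_i=p_i+(v_i-a_i)T_i$. If $n_i=3$, combine $z_i\le3c_i-\kappa q_i$ with \eqref{eq:period}. If $n_i\le2$, then
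\[
z_i\le(1-\kappa)\,2c_i+\kappa(3c_i-q_i)=(2+\kappa)c_i-\kappa q_i ,
\]
and \eqref{eq:long} follows from $2+\kappa\le3$ and $(2+\kappa)T_i\le\mu$.

\medskip\noindent\textbf{Step 4: tasks with four jobs in $E$.} If $p_i>0$, then exactly four jobs of $\tau_i$ execute in $E$, and each does at least $p_i$ work there. Let the first finish at $1-2\theta+x_i$, and let the last be released at $1-y_i$. By \eqref{eq:slack},
\begin{equation}\label{eq:four}
x_i+(2+\sigma_i)T_i+y_i\le2\theta .
\end{equation}
The first jobs of those tasks with $p_l>0$ and $x_l\le x_i$ do their work in $E$ within its initial $x_i$ time units. So $x_i$ is at least the sum of their $p_l$. For $l<i$ we have $a_ip_l=a_ia_lT_l\le a_lp_i$. Hence each pair $l<i$ contributes at least $a_ip_l$ to $\sum a_ix_i$, whichever job finishes first. The same argument applies to the last jobs and the final $y_i$ time units of $E$. Consequently
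\[
\sum_{p_i>0}a_ix_i\ge S\quad\text{and}\quad\sum_{p_i>0}a_iy_i\ge S,
\qquad\text{where }S=\sum_ia_i(p_i+P_i).
\]
Next, $\sigma_l\ge\mu\sum_{i>l}v_i$ gives $\sum_l\sigma_lp_l\ge\mu\sum_iv_iP_i$. Finally, \eqref{eq:period} for $i=h$ gives $3\theta\le\mu(1+B+Q+P)$. Multiply \eqref{eq:four} by $\frac32a_i$, sum, and use these estimates. The result is
\begin{equation}\label{eq:P}
3P\le\mu A(1+B+Q+P)-\tfrac32\mu\sum_iv_iP_i-3S .
\end{equation}

\medskip\noindent\textbf{Step 5: summation.} Sum \eqref{eq:long} and substitute \eqref{eq:P}. Using $\mu\sum_iv_i=\sigma\le\kappa$ and $v_i\ge a_i$, we get
\begin{align*}
\sum_iz_i&\le\sigma(1+B+Q)-\kappa Q+\mu AP-\mu\sum_i\Big(a_i+\frac{v_i}2\Big)P_i-3S\\
&\le\sigma(1+B)+\mu\Big(AP-\frac32\sum_ia_iP_i\Big)-3S .
\end{align*}
All long periods lie in $(2\theta/3,\theta]$, so $a_lp_i\le\frac32a_ip_l$ for $l<i$. Therefore
\[
AP=S+\sum_{l<i}a_lp_i\le S+\frac32\sum_ia_iP_i .
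\]
As $\mu\le3$, the long tasks contribute at most $\sigma(1+B)$. Adding \eqref{eq:short} gives $W_h(0,1)\le\mu V_g+\sigma=\kappa$, a contradiction.
\end{proof}

\begin{theorem}\label{th:ut}
A set of sporadic implicit-deadline DAG tasks with $\gm\le\gamma<1$ is schedulable by G-RM on $m$ identical processors if
\begin{equation}\label{eq:main}
U\le(1-\gamma)\min\Big\{\frac12,\ \frac{2-\gamma}{3}\Big\}.
\end{equation}
It is also schedulable if $U<1$ and either \eqref{eq:quad} or \eqref{eq:sqrt} holds.
\end{theorem}
\begin{proof}
Condition \eqref{eq:main} says that $\mu U\le1-\gamma$, so Lemma~\ref{l:key} applies. The rest is Lemma~\ref{l:small}.
\end{proof}

For $0<\gamma<1$, the ratio $(2-\gamma)/(4-\gamma)$ is smaller than both $1/2$ and $(2-\gamma)/3$. Hence \eqref{eq:main} strictly improves \eqref{eq:old} throughout this range.

\subsection{Capacity Augmentation Bound}\label{sec:cap}

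Taking $\gamma=1/3$ in Theorem~\ref{th:ut} gives the capacity augmentation bound $3$. For $m\ge2$, a short argument that does not need Lemma~\ref{l:key} gives slightly more.

\begin{lemma}\label{l:two}
If level $k$ is safe and $V_k\le1-2\gamma$, then $W_k(s,s+\ell)\le2V_k\ell$ for all $s$ and all $\ell\ge T_k$.
\end{lemma}
\begin{proof}
Rescale the window to $[0,1)$. Tasks with at most two jobs in it contribute at most $2v_i$ each. If there are other tasks, let $h\le k$ be their largest index, and put $V=V_h$ and $\theta=T_h$. It suffices to show $W_h(0,1)\le2V$.

Suppose not. Then $2V<1$, and \eqref{eq:A} gives $\theta>1/(1+\gamma)>1/2$. Moreover,
\[
2-\gamma-(3+\gamma)V=(1+\gamma)(1-2V)+\big(1-2\gamma-(1-\gamma)V\big)\ge(1+\gamma)(1-2V).
\]
So \eqref{eq:B} gives $W_h(0,1)\le1-(1-2V)=2V$, a contradiction.
\end{proof}

\begin{theorem}\label{th:cap}
For sporadic implicit-deadline DAG tasks, G-RM has capacity augmentation bound $3$ on any number of identical processors, and $3-2/m$ on $m\ge2$ processors.
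\end{theorem}
\begin{proof}
Only the second claim remains. Let $\rho=3-2/m$, and let $U$ and $\gm$ be at most $1/\rho$. The number $\gamma=(m-1)/(3m-2)$ satisfies \eqref{eq:gamma}, and $1-2\gamma=1/\rho\ge U$.

Suppose inductively that level $k-1$ is safe. By Lemma~\ref{l:two} we may take $\omega=2V_{k-1}$ in Lemma~\ref{l:slack} for $\tau_k$. Since $C_k\ge L_k$, we have $v_k\ge\gamma_k/m$. Thus
\[
2V_{k-1}+v_k+\Big(1-\frac1m\Big)\gamma_k
\le2U+\Big(1-\frac2m\Big)\gamma_k\le\frac{3-2/m}{\rho}=1,
\]
and level $k$ is safe.
\end{proof}

\subsection{Tightness}\label{sec:tight}

Our examples use \emph{forks}. A fork has one head vertex followed by many independent vertices of length $1$, a shape also used in lower bounds for Global Earliest-Deadline-First (G-EDF) scheduling \cite{Li13}. A tail of length zero can be added if a unique sink is wanted. When the head runs long in one job and short in the next, two bursts of parallel work come close together. This is the back-to-back effect known from deferrable servers \cite{SLS}. All vertices other than heads take their full WCET. We allow negative release times, which a shift removes.

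\begin{theorem}\label{th:caplow}
If vertices may run for less than their WCET, G-RM has no capacity augmentation bound smaller than $3-4/(m+1)$ on $m\ge2$ processors, even for two implicit-deadline DAG tasks. Hence, in this model, $3$ is the smallest capacity augmentation bound valid for all $m$.
\end{theorem}
\begin{proof}
For a positive integer $j$, put $a=(m+1)j$ and $b=(m-1)j$. Task $\tau_1$ is a fork with a head of WCET $b+1$, with $mb$ unit vertices, and with period $a+2b$. Task $\tau_2$ is a single vertex of WCET $a+2$, with period $a+2b+1$.

Release $\tau_1$ at $-(b+1)$ and let its head take its full WCET. Its unit vertices occupy all processors in $[0,b)$. Release $\tau_1$ again one period later, at $a+b-1$, and let the head take one time unit. All processors are then occupied in $[a+b,a+2b)$. A job of $\tau_2$ released at $0$ runs for at most $a+1$ time units before its deadline, and so misses it.

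As $j\to\infty$,
\[
\gamma_1\to\frac{m-1}{3m-1},\qquad
\gamma_2\to\frac{m+1}{3m-1},\qquad
U\to\frac{(m+1)(m-1)+(m+1)}{m(3m-1)}=\frac{m+1}{3m-1}.
\]
This excludes every $\rho<(3m-1)/(m+1)=3-4/(m+1)$. The last claim follows with Theorem~\ref{th:cap}.
\end{proof}

For a general tensity we combine forks with staggered periods, as in the sequential examples of \cite{LL,Lundberg}.

\begin{theorem}\label{th:utlow}
If vertices may run for any time from $0$ to their WCET, then $U^*(\gamma)\le F(\gamma)$ for $0<\gamma<1$, where
\[
F(\gamma)=
\begin{cases}
\gamma+(1-\gamma)\ln\dfrac{2(1-\gamma)}{1+\gamma},&0<\gamma\le\frac13,\\[2ex]
\dfrac{1-\gamma}{2},&\frac13\le\gamma\le\frac12,\\[2ex]
1-\dfrac{3\gamma}{2}+(2-\gamma)\ln\dfrac{3}{4-2\gamma},&\frac12\le\gamma\le\frac23,\\[2ex]
(2-\gamma)\ln\dfrac{3}{2+\gamma},&\frac23\le\gamma<1 .
\end{cases}
\]
\end{theorem}
\begin{proof}
For rational $\gamma$ we construct unschedulable task sets with $\gm\to\gamma$ and $U\to F(\gamma)$. This gives $U^*(\gamma')\le F(\gamma)$ for every $\gamma'>\gamma$, and the theorem follows because $F$ is continuous.

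Choose
\[
(t_0,t_1)=
\begin{cases}
\big(\frac{1+\gamma}2,\ 1\big),&\gamma\le\frac12,\\[.5ex]
\big(\frac{2+5\gamma}6,\ \frac{4-2\gamma}3\big),&\frac12\le\gamma\le\frac23,\\[.5ex]
\big(\frac{2+\gamma}3,\ \frac{2+\gamma}3\big),&\gamma\ge\frac23,
\end{cases}
\qquad
\pi(t)=
\begin{cases}
\min\{1,\frac{t}{1-\gamma}\},&t_0\le t<t_1,\\[.5ex]
\frac{t}{2-\gamma},&t_1\le t<1 .
\end{cases}
\]
In each case, direct calculation gives
\begin{equation}\label{eq:design}
2(t_1-t_0)+3(1-t_1)=1-\gamma,\qquad\int_{t_0}^1\frac{dt}{\pi(t)}=F(\gamma).
\end{equation}
Take a small rational $\delta>0$ such that $t_1-t_0$ and $1-t_1$ are integer multiples of $\delta$. Take a large integer $D$ that makes $\delta D$ and all the times below integers. For each $t\in\{t_0,t_0+\delta,\dots,1-\delta\}$, create a fork with period $\pi(t)D$, head WCET $\gamma\pi(t)D$, and $m\delta D$ unit vertices. Let $m$ be at least the number of forks. Add a lowest-priority task consisting of one vertex of WCET $\gamma D+2$, with period $D+1$, and release it at $0$.

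Release fork $t$ at $-\gamma\pi(t)D$, with a full-length head. Release it also at $tD$, and, if $t\ge t_1$, at $(1-\gamma)\pi(t)D$. In these later jobs the head takes zero time. The releases of each fork are at least one period apart.

The first heads run without interruption and end at time $0$. Afterwards the number of eligible vertices of each fork is always a multiple of $m$. The platform therefore serves the forks like one work-conserving processor, and each job needs time $\delta D$. By \eqref{eq:design}, their total demand is $(1-\gamma)D$.

For $0\le s\le1$, the demand that becomes eligible at or after $sD$ is at most $(1-s)D$. For $s\le\gamma$ this follows from the total. For $s>\gamma$ only the releases at the times $tD$ count, because the middle releases occur only when $\gamma>1/2$, and then they precede $\gamma D$. At most $(1-s)/\delta$ grid points satisfy $t\ge s$, which proves the claim. Applying it to the start of the last busy interval shows that all the demand is served within $[0,D)$. The lowest-priority job thus runs for at most $\gamma D+1$ time units before its deadline, and misses it.

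As $D\to\infty$, every tensity tends to $\gamma$. As $m\to\infty$, $U$ tends to $\sum_t\delta/\pi(t)$. This sum tends to $F(\gamma)$ as $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:exact}
If vertices may run for any time from $0$ to their WCET, then
\[
U^*(\gamma)=\frac{1-\gamma}{2}\ \text{ for }\ \frac13\le\gamma\le\frac12,\qquad
\lim_{\gamma\to0}U^*(\gamma)=\ln2,\qquad
\lim_{\gamma\to1}\frac{U^*(\gamma)}{1-\gamma}=\frac13 .
\]
Moreover, for $0<\gamma<1$, the conditions $\gm\le\gamma$ and $U\le(1-\gamma)/2$ guarantee schedulability for all $m$ if and only if $\gamma\le1/2$.
\end{corollary}
\begin{proof}
The three formulas follow by comparing $F$ with \eqref{eq:main} and \eqref{eq:sqrt}. The guarantee for $\gamma\le1/2$ is \eqref{eq:main}. For $\gamma>1/2$ we have $t_1<1$, $\pi=1$ on $[t_0,t_1)$, and $\pi>2/3$ on $(t_1,1)$. By \eqref{eq:design}, $F(\gamma)<(t_1-t_0)+\frac32(1-t_1)=(1-\gamma)/2$.
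\end{proof}

\section{Numerical Comparison}

Every task set accepted by \eqref{eq:old} is accepted by Theorem~\ref{th:ut}, and both tests need only $U$ and $\gm$. We therefore compare the thresholds directly and report no simulations. In Table~\ref{tab}, the row for Theorem~\ref{th:ut} uses the best of its three conditions. With early completion, no condition on $U$ and $\gm$ alone can go above the last row.

\begin{table}[h]
\centering
\caption{Thresholds on the normalized utilization, rounded to three decimals}\label{tab}
\begin{tabular}{l|ccccccccc}
$\gamma$&$\to0$&$0.05$&$0.1$&$0.2$&$1/3$&$0.4$&$1/2$&$2/3$&$0.8$\\\hline
Bound \eqref{eq:old} of \cite{Jiang}&0.500&0.469&0.438&0.379&0.303&0.267&0.214&0.133&0.075\\
Theorem~\ref{th:ut}&0.693&0.525&0.474&0.400&0.333&0.300&0.250&0.148&0.080\\
Limit $F(\gamma)$&0.693&0.613&0.543&0.430&0.333&0.300&0.250&0.157&0.083
\end{tabular}
\end{table}

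\section{Related Work}

Capacity augmentation bounds were introduced by Li et al.\ \cite{Li13}. For implicit-deadline DAG tasks, \cite{Li14} gives the bounds $2$ for federated scheduling, $(3+\sqrt5)/2$ for G-EDF, and $2+\sqrt3\approx3.732$ for G-RM; see also \cite{CA}. Chen, Huang and Liu \cite{k2U} lowered the G-RM bound to about $3.621$, and Jiang et al.\ \cite{Jiang} to about $3.186$. Utilization-tensity bounds were first developed for G-EDF \cite{JiangEDF} and then for G-RM in \cite{Jiang}, which is the closest work to ours. Our proofs do not use its lemmas.

Bonifaci et al.\ \cite{Bonifaci} proved a speedup bound of $3-1/m$ for global deadline-monotonic scheduling of DAG tasks. Such a bound assumes that the task set is feasible on slower processors. Utilization and tensity conditions are only necessary for that, so a speedup bound does not imply the same capacity augmentation bound.

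For sequential tasks under G-RM, Andersson, Baruah and Jonsson \cite{ABJ} showed that individual utilizations at most $m/(3m-2)$ and total utilization at most $m^2/(3m-2)$ suffice. Theorem~\ref{th:cap} extends this statement to DAG tasks, with tensity in place of individual utilization. Bertogna, Cirinei and Lipari \cite{BCL} proved the total utilization bound $m(1-u_{\max})/2+u_{\max}$, where $u_{\max}$ is the largest task utilization. By Corollary~\ref{cor:exact}, its leading term carries over to DAG tasks with early completion exactly up to tensity $1/2$. Lundberg's sequential examples \cite{Lundberg} rule out capacity augmentation bounds below about $2.668$, and \cite{k2Q} proves a bound of about $2.823$ for sequential tasks. Theorem~\ref{th:caplow} therefore shows that DAG tasks with early completion need strictly more capacity under G-RM than sequential tasks do.

Using the slack of higher-priority jobs to limit their interference, as we do in \eqref{eq:count}, is familiar from \cite{BCL09}. Deppert et al.\ \cite{Deppert} give a tight Rate-Monotonic utilization bound for one processor with release jitter. Their jitter is a given parameter, whereas the delay of a DAG job also depends on the higher-priority workload. Lemmas~\ref{l:linear} and~\ref{l:key} control this dependence.

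\section{Conclusions}

For sporadic DAG tasks with implicit deadlines, we improved the utilization-tensity bound of G-RM at every tensity in $(0,1)$ and lowered its capacity augmentation bound to $3$. When vertices may complete early, the constant $3$ is optimal among bounds valid for all $m$, and so is the utilization bound $(1-\gamma)/2$ for $1/3\le\gamma\le1/2$.

Three questions remain. We do not know whether $U^*=F$ outside $[1/3,1/2]$. For fixed $m\ge2$, we have only located the optimal capacity augmentation bound between $3-4/(m+1)$ and $3-2/m$. Finally, if every vertex always takes exactly its WCET, our guarantees hold but we have not determined the optimal constant.

\end{document}
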